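\documentclass[11pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hPsi}{\widehat{\Psi}}

\title{\textbf{The Tikhonov Rate in Functional Autoregression:\\
A Short Proof from the Residual}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator $\Psi$ of a first-order functional autoregression can be
estimated by $\hPsi_\alpha=\hC_1(\hC_0+\alpha I)^{-1}$. Under a source
condition of order $\beta$, \citet{Zhao2026} proved the Hilbert--Schmidt
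rate $n^{-b/(2(b+1))}$, where $b=\min(\beta,1)$, using a resolvent
perturbation argument and limit theory for weakly dependent curves. We give
a self-contained proof that needs neither. H\"older's inequality bounds the
error through the residual $\hC_1-\Psi\hC_0$ and shows that the error of
$\hC_0$ is simply added to $\alpha$. The autoregressive equation then
reduces both quantities to averages of orthogonal terms. The result is an
explicit finite-sample bound that contains Zhao's theorem. The same argument
gives the rate under fewer than four moments, with $8/3$ sufficient when
$\beta\ge1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Functional autoregression and its regularization}

A sequence of curves, such as daily pollution profiles, is often modeled by
the functional autoregression of order one, or FAR(1),
\begin{equation}
\label{eq:far}
  X_{t+1}=\Psi X_t+\varepsilon_{t+1},\qquad t\in\mathbb{Z},
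\end{equation}
in a Hilbert space \citep{Bosq2000}. The autocovariance operators at lags
zero and one satisfy $C_1=\Psi C_0$. Because $C_0$ is compact, this equation
must be regularized before sample versions are substituted.
\citet{Zhao2026} studies the Tikhonov estimator
$\hPsi_\alpha=\hC_1(\hC_0+\alpha I)^{-1}$. Theorem~1 of that paper assumes
$\Psi=FC_0^\beta$ with $F$ Hilbert--Schmidt, together with conditions on
moments, eigenvalues and dependence. With $b=\min(\beta,1)$, it states that
\begin{equation}
\label{eq:goal}
  \|\hPsi_{\alpha_n}-\Psi\|_{\HS}=O_P\bigl(n^{-b/(2(b+1))}\bigr)
  \qquad\text{whenever}\qquad \alpha_n\asymp n^{-1/(2(b+1))}.
\end{equation}

\subsection{The work in the existing proof}

Zhao's proof passes through the population operator
$\Psi_\alpha=C_1(C_0+\alpha I)^{-1}$ and has three parts. A spectral
calculation bounds $\Psi_\alpha-\Psi$. A lemma, taken without proof from the
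theory of $L^4$-$m$-approximable processes \citep{HormannKokoszka2010},
provides the $\sqrt n$-consistency of $\hC_0$ and $\hC_1$. Finally,
$\hPsi_\alpha-\Psi_\alpha$ is expanded by the resolvent identity, and a
second expansion controls $C_0(\hC_0+\alpha I)^{-1}$ when
$\alpha\ge n^{-1/2}$. All of the probabilistic work lies in the quoted lemma.

\subsection{A residual-based alternative}

We ask instead how nearly the true operator solves the sample equation, that
is, how small $\hC_1-\Psi\hC_0$ is. This has three consequences.

First, the operator $\Psi_\alpha$ and both expansions drop out. A single
inverse appears, and one pathwise inequality replaces the separate bias and
perturbation bounds.

Second, no theory of weak dependence is needed. Up to one endpoint term, the
residual is the sample covariance $N$ between $\varepsilon_{t+1}$ and $X_t$,
which is bounded by Pythagoras' theorem. The same $N$ serves for $\hC_0$.
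Moving the sample forward by one step contracts the error of $\hC_0$, apart
from terms involving the innovations, but leaves its distribution unchanged.
The expected error is therefore at most of the order of those terms.

Third, the error of $\hC_0$ is never divided by $\alpha$. It only has to be
of order $\alpha_n$, so the proof also covers innovations for which the
quoted lemma is false.

\subsection{Related literature}

The closest work is \citet{Zhao2026}, to whom the statement~\eqref{eq:goal}
is due. \citet{CaponeraPanaretos2022} analyze a different Tikhonov filter for
FAR(1), taking the rates of $\hC_0$ and $\hC_1$ as inputs.
\citet{MasRoche2026} obtain minimax results for the ridge estimator under
prediction loss. Regression counterparts appear in \citet{SmaleZhou2007},
\citet{Benatia2017} and \citet{Mollenhauer2022}. An identity of Smale and
Zhou would shorten Zhao's perturbation step, but that route still needs
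$\Psi_\alpha$, its bias bound, and a $\sqrt n$ rate for dependent quadratic
statistics.

The individual tools used below are classical. Splitting the error around
the sample operator is standard in learning theory \citep{Bauer2007}, and the
deterministic version of the estimator is Lavrentiev regularization
\citep{NairTautenhahn2004}. Our H\"older step is the interpolation inequality
of regularization theory \citep{Engl1996}. It does the job done by operator
monotonicity in \citet{Bauer2007} and by the Cordes inequality in
\citet{BlanchardMucke2018}. The orthogonality of the terms
$\varepsilon_{t+1}\otimes X_t$ is used by \citet{Bosq2000} and
\citet{Mas2007}. The contraction step is a sample version of Bosq's
observation that $X_t\otimes X_t-C_0$ is itself autoregressive
\citep[Chapter~4]{Bosq2000}; that chapter also proves $\sqrt n$-consistency
of the uncentered sample autocovariances. Our contribution is the short route
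to~\eqref{eq:goal} built from these tools. No result of the works just cited
is assumed.

\subsection{Organization}

Section~\ref{sec:model} fixes notation. Section~\ref{sec:theory} contains the
whole proof, and Section~\ref{sec:discussion} discusses its scope.

\section{Model and estimator}
\label{sec:model}

\subsection{The FAR(1) model}

Let $\mathcal H$ be a real separable Hilbert space, for example
$L^2([0,1])$, and write $(f\otimes g)h=\langle g,h\rangle f$. The operator
and Hilbert--Schmidt norms satisfy
\[
  \|f\otimes g\|_{\HS}=\|f\|\,\|g\|,\qquad
  \|T\|_{\op}\le\|T\|_{\HS},\qquad
  \|ATB\|_{\HS}\le\|A\|_{\op}\|T\|_{\HS}\|B\|_{\op}.
\]
In~\eqref{eq:far}, suppose that $r=\|\Psi\|_{\op}<1$ and that the
$\varepsilon_t$ are i.i.d.\ and centered, with
$\sigma^2=\E\|\varepsilon_0\|^2<\infty$. The process is the strictly
stationary solution $X_t=\sum_{j\ge0}\Psi^j\varepsilon_{t-j}$. Put
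\[
  C_0=\E[X_0\otimes X_0],\qquad
  \Sigma=\E[\varepsilon_0\otimes\varepsilon_0],\qquad
  v=\E\|X_0\|^2 .
\]
Since $\varepsilon_{t+1}$ is centered and independent of
$(X_s,\varepsilon_s)_{s\le t}$, we have $v=\E\|\Psi X_0\|^2+\sigma^2$ and
\begin{equation}
\label{eq:pop}
  C_0=\Psi C_0\Psi^*+\Sigma,
  \qquad \sigma^2\le v\le\frac{\sigma^2}{1-r^2}.
\end{equation}

\subsection{The Tikhonov estimator}

For $n\ge2$, a bar denotes the average over $t=1,\dots,n$. We use exactly
the sample operators of \citet{Zhao2026}, including their centering and
normalization:
\[
  \hC_0=\frac1n\sum_{t=1}^{n}(X_t-\bar X)\otimes(X_t-\bar X),
  \qquad
  \hC_1=\frac1{n-1}\sum_{t=1}^{n-1}(X_{t+1}-\bar X)\otimes(X_t-\bar X).
\]
As $\hC_0$ is self-adjoint and nonnegative, the estimator
$\hPsi_\alpha=\hC_1(\hC_0+\alpha I)^{-1}$ exists for all $\alpha>0$.

\section{Theoretical properties}
\label{sec:theory}

After listing the assumptions (Section~\ref{subsec:ass}), we bound the error
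by two sample quantities (Section~\ref{subsec:path}), bound their
expectations (Section~\ref{subsec:stoch}), and read off the rate
(Section~\ref{subsec:rate}).

\subsection{Assumptions}
\label{subsec:ass}

\begin{assumption}[Stationarity and moments]
\label{ass:moments}
The model of Section~\ref{sec:model} holds, and
$\mu=(\E\|\varepsilon_0\|^4)^{1/2}$ is finite.
\end{assumption}

\begin{assumption}[Source condition]
\label{ass:source}
For some $\beta>0$ we have $\Psi=FC_0^\beta$ with
$\|F\|_{\HS}\le\rho<\infty$.
\end{assumption}

These are Assumptions~1 and~3 of \citet{Zhao2026}. The other two assumptions
of that paper, on eigenvalue decay and weak dependence, are not used. To
treat all $\beta$ together, set $b=\min(\beta,1)$ and $G=FC_0^{\beta-b}$,
reading a zeroth power as the identity. Then
\begin{equation}
\label{eq:source}
  \Psi=GC_0^b,\qquad
  \|G\|_{\HS}\le\rho_b:=\rho\,\|C_0^{\beta-b}\|_{\op}.
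\end{equation}

\subsection{Regularization error}
\label{subsec:path}

\begin{proposition}[Residual bound]
\label{prop:path}
Under Assumption~\ref{ass:source}, for every sample and every $\alpha>0$,
\[
  \|\hPsi_\alpha-\Psi\|_{\HS}
  \le\frac{\|\hC_1-\Psi\hC_0\|_{\HS}}{\alpha}
  +\rho_b\bigl(\alpha+\|\hC_0-C_0\|_{\op}\bigr)^b .
\]
\end{proposition}

\begin{proof}
Let $Q=\alpha(\hC_0+\alpha I)^{-1}$, so that $0\le Q\le I$ and
$\hC_0Q=\alpha(I-Q)$. By~\eqref{eq:source},
\[
  \hPsi_\alpha-\Psi=\alpha^{-1}(\hC_1-\Psi\hC_0)\,Q-G\,C_0^bQ ,
\]
so it suffices to bound $\|C_0^bQ\|_{\op}$. Let $\|g\|\le1$, and let $g_k$ be
the coordinates of $g$ in an orthonormal eigenbasis of $C_0$ with eigenvalues
$\lambda_k$. As $\sum_k g_k^2\le1$, H\"older's inequality gives
\[
  \|C_0^bg\|^2=\sum_k\lambda_k^{2b}g_k^2
  \le\Bigl(\sum_k\lambda_k^2g_k^2\Bigr)^b=\|C_0g\|^{2b}.
\]
Taking $g=Qf$ with $\|f\|\le1$, we obtain
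\[
  \|C_0^bQ\|_{\op}\le\|C_0Q\|_{\op}^b
  =\bigl\|\alpha(I-Q)+(C_0-\hC_0)Q\bigr\|_{\op}^b
  \le\bigl(\alpha+\|\hC_0-C_0\|_{\op}\bigr)^b. \qedhere
\]
\end{proof}

\subsection{Stochastic error}
\label{subsec:stoch}

The sample covariance of two sequences $U$ and $V$ is the bilinear expression
\begin{equation}
\label{eq:S}
  S(U,V)=\frac1n\sum_{t=1}^nU_t\otimes V_t-\bar U\otimes\bar V
        =\frac1n\sum_{t=1}^n(U_t-c)\otimes(V_t-\bar V),
\end{equation}
where $c\in\mathcal H$ is arbitrary. Thus $\hC_0=S(X,X)$. Write
$e_t=\varepsilon_{t+1}$, and let $\eta_n=\E\|S(e,e)-\Sigma\|_{\HS}$, a
quantity that involves i.i.d.\ variables only.

\begin{proposition}[Reduction to the innovations]
\label{prop:stoch}
In the model of Section~\ref{sec:model},
\[
  \E\|\hC_1-\Psi\hC_0\|_{\HS}\le\frac{10v}{\sqrt n},
  \qquad
  \E\|\hC_0-C_0\|_{\HS}\le\frac1{1-r^2}\Bigl(\frac{4v}{\sqrt n}+\eta_n\Bigr).
\]
\end{proposition}

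\begin{proof}
Let $N=S(e,X)$. Each $e_t$ is centered and independent of
$(X_s,\varepsilon_s)_{s\le t}$. Hence the terms $e_t\otimes X_t$ are mutually
orthogonal in mean square, and so are the terms $e_t$. Their averages have
mean square norms $\sigma^2v/n$ and $\sigma^2/n$. Since $\E\|\bar X\|^2\le v$
and $\sigma^2\le v$, the first form of~\eqref{eq:S} and the Cauchy--Schwarz
inequality give $\E\|N\|_{\HS}\le2v/\sqrt n$.

Now put $Y_t=X_{t+1}=\Psi X_t+e_t$. By bilinearity and~\eqref{eq:pop},
\begin{align}
  S(Y,X)&=\Psi\hC_0+N, \label{eq:one}\\
  S(Y,Y)-C_0&=\Psi(\hC_0-C_0)\Psi^*+N\Psi^*+\Psi N^*+S(e,e)-\Sigma .
  \label{eq:two}
\end{align}

For the first claim, take $c=\bar X$ in~\eqref{eq:S}. Then $S(Y,X)$ is the
average of the $n$ terms $T_t=(X_{t+1}-\bar X)\otimes(X_t-\bar X)$, while
$\hC_1$ is the average of the first $n-1$. So~\eqref{eq:one} reads
$\hC_1-\Psi\hC_0=N+(\hC_1-T_n)/n$. As $\E\|T_t\|_{\HS}\le4v$ by
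Cauchy--Schwarz, the expected norm is at most
$2v/\sqrt n+8v/n\le10v/\sqrt n$.

For the second claim, let $d=\E\|\hC_0-C_0\|_{\HS}$, which is finite because
$v$ is. By stationarity, $S(Y,Y)$ has the same distribution as $\hC_0$.
Taking expected norms in~\eqref{eq:two} therefore gives
$d\le r^2d+4v/\sqrt n+\eta_n$, as required.
\end{proof}

\subsection{Rate of convergence}
\label{subsec:rate}

Under Assumption~\ref{ass:moments}, the i.i.d.\ terms $e_t\otimes e_t$ have
mean $\Sigma$ and mean square norm $\mu^2$. Hence
\begin{equation}
\label{eq:eta}
  \eta_n\le\frac{\mu}{\sqrt n}+\E\|\bar e\|^2
  =\frac{\mu}{\sqrt n}+\frac{\sigma^2}{n}\le\frac{2\mu}{\sqrt n}.
\end{equation}
Also $v\le\mu/(1-r^2)$ by~\eqref{eq:pop}. Both bounds in
Proposition~\ref{prop:stoch} are thus at most $L/\sqrt n$, where
$L=10\mu/(1-r^2)^2$. Taking expectations in Proposition~\ref{prop:path} and
using the concavity of $x\mapsto x^b$, we get
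\begin{equation}
\label{eq:main}
  \E\|\hPsi_\alpha-\Psi\|_{\HS}
  \le\frac{L}{\alpha\sqrt n}+\rho_b\Bigl(\alpha+\frac{L}{\sqrt n}\Bigr)^b .
\end{equation}
If $\alpha=\alpha_n\asymp n^{-1/(2(b+1))}$, then $n^{-1/2}=O(\alpha_n)$, and
both terms are $O(n^{-b/(2(b+1))})$. With Markov's inequality, this proves
the following result, which contains Theorem~1 of \citet{Zhao2026}.

\begin{theorem}[Rate of convergence]
\label{thm:rate}
Under Assumptions~\ref{ass:moments} and~\ref{ass:source}, the
bound~\eqref{eq:main} holds for all $n\ge2$ and $\alpha>0$. With
$b=\min(\beta,1)$ and any deterministic $\alpha_n\asymp n^{-1/(2(b+1))}$,
\[
  \|\hPsi_{\alpha_n}-\Psi\|_{\HS}=O_P\bigl(n^{-b/(2(b+1))}\bigr),
\]
and the same rate holds in expectation. It equals $n^{-\beta/(2(\beta+1))}$
when $\beta\le1$ and $n^{-1/4}$ when $\beta\ge1$.
\end{theorem}

The proof is complete. The next two remarks are supplements to it.

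\begin{remark}[Uniformity]
Fix $\beta$, $\rho$, $r_0<1$ and $\mu_0<\infty$. Since
$\|C_0\|_{\op}\le v\le L$, the constants in~\eqref{eq:main} are bounded over
all models that satisfy Assumption~\ref{ass:source} with $r\le r_0$ and
$\mu\le\mu_0$. One sequence $\alpha_n$ therefore attains the rate uniformly
over this class. This makes precise the uniformity asserted in Remark~3 of
\citet{Zhao2026}.

The restriction $r\le r_0$ cannot simply be dropped. Fix $C_0\ne0$ with
leading eigenpair $(\lambda_1,\phi_1)$, let $\Psi=r\,\phi_1\otimes\phi_1$,
and take Gaussian innovations with covariance $C_0-\Psi C_0\Psi^*$. Then
$\rho=\lambda_1^{-\beta}$ works for every $r<1$, and $\mu$ stays bounded. For
fixed $n$ and $\alpha$, as $r\uparrow1$ we have
$\E\langle X_s-X_t,\phi_1\rangle^2=2\lambda_1(1-r^{|s-t|})\to0$. Hence
$\hC_1^*\phi_1$ and $\hPsi_\alpha^*\phi_1$ tend to zero in probability,
whereas $\Psi^*\phi_1\to\phi_1$.
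\end{remark}

\begin{remark}[Fewer than four moments]
\label{rem:moments}
The fourth moment was needed only in~\eqref{eq:eta}, and the two propositions
give the rate as soon as $\eta_n=O(\alpha_n)$. For this it is enough that
\[
  M=\E\|\varepsilon_0\|^{2q}<\infty,
  \qquad q=\frac{2b+2}{2b+1}\in\bigl[\tfrac43,2\bigr).
\]
To see this, use the classical Marcinkiewicz--Zygmund truncation: split
$e_t\otimes e_t$ according to whether $\|e_t\|^2\le n^{1/q}$, and center each
part. The small part has mean square norm at most $Mn^{2/q-1}$, so its
centered average has expected norm at most $\sqrt M\,n^{1/q-1}$. The large
part has expected norm at most $Mn^{1/q-1}$ before centering. Thus
\[
  \eta_n\le(\sqrt M+2M)\,n^{1/q-1}+\sigma^2/n=O\bigl(n^{-1/(2(b+1))}\bigr).
\]
For $\beta\ge1$ the condition is $\E\|\varepsilon_0\|^{8/3}<\infty$. In this
range $\hC_0$ need not be $\sqrt n$-consistent. Indeed, if $\Psi^*f=0$ and
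$\E\langle\varepsilon_0,f\rangle^4=\infty$, then $\langle\hC_0f,f\rangle$ is
the sample variance of i.i.d.\ variables with infinite fourth moment.
\end{remark}

\section{Discussion and conclusion}
\label{sec:discussion}

The proof consists of one pathwise inequality and the two
identities~\eqref{eq:one} and~\eqref{eq:two}. It compares no inverses,
constructs no $m$-dependent approximation and sums no series of
autocovariances. It requires neither a fourth moment of $X_t$ nor a rate for
$\bar X$. The lemma quoted by \citet{Zhao2026} comes out as a by-product of
Proposition~\ref{prop:stoch} and~\eqref{eq:eta}, because
$\hC_1-C_1=(\hC_1-\Psi\hC_0)+\Psi(\hC_0-C_0)$.

\subsection{Limitations}

Like the original theorem, Theorem~\ref{thm:rate} is an upper bound for an
exact FAR(1) model with $\alpha_n$ tuned to $\beta$. We do not claim that the
exponent, the constants or the moment order in Remark~\ref{rem:moments} are
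optimal.

\subsection{Directions for future research}

Proposition~\ref{prop:path} holds for all $\alpha$ simultaneously. The rate in
probability therefore extends to any data-driven $\widehat\alpha$ for which
$\widehat\alpha/\alpha_n$ and $\alpha_n/\widehat\alpha$ are $O_P(1)$. We have
not studied the cross-validated choice used in practice, and
Proposition~\ref{prop:path} offers a starting point for doing so.

\end{document}
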